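# $\mathcal L_1$ Adaptive Control with Switched Reference Models: A Short Proof of the Dwell-Time Performance Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Snyder, Zhao and Hovakimyan bounded the distance between an $\mathcal L_1$ adaptive loop and its non-adaptive reference system, for a switched linear plant with matched uncertainties. Their theorem assumes mode-dependent quadratic Lyapunov functions, a dwell time, switching on a sufficiently fine sampling grid, and small predictor reset errors. This paper gives a short proof of its five bounds under the same hypotheses, after three necessary corrections to their statement. First, one change of variables reduces the analysis to a scalar recursion and yields an explicit constant. No auxiliary filter, second Lyapunov function or completion of squares is needed. Second, the paper examines the original constants, which contain two free parameters. They are recovered exactly whenever the parameters satisfy an explicit inequality, which can always be arranged. Finally, a scalar example shows that they are not valid for every choice that the original statement permits.

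## I. Introduction

An $\mathcal L_1$ adaptive controller estimates the uncertainty in a plant through a state predictor and cancels a low-pass filtered version of the estimate [2]. Its performance is measured against a reference system in which the same filter receives the true uncertainty. In the Learn-to-Fly setting of Snyder, Zhao and Hovakimyan [1], the aircraft model is updated during flight, so the desired dynamics switch and the predictor may be reset. Their main result [1, Theorem 1] asserts that, under a dwell-time condition and fast sampling, the state and input still remain uniformly close to those of the reference system.

The difficulty is that the estimation error need not be small. Only the prediction error is small, and the estimation error involves its derivative. In [1], this derivative is passed through an auxiliary copy of the filter, with an extra signal to account for initial conditions. The enlarged system is then analyzed using a second family of Lyapunov matrices obtained as Schur complements, two tuning parameters, and a completion of squares in a $4\times4$ block quadratic form. That method comes from the same authors' work on projection-based adaptation [3]. A related analysis based on peak-to-peak gains [4] treats parameter-varying systems with bounded parameter rates, and so does not cover switching.

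**Statement of Contributions.** This paper removes the derivative by adding a linear function of the prediction error to the filter state. The contributions are

1. a self-contained proof of the five bounds of [1, Theorem 1], under its hypotheses as corrected in Section IV.A, with an explicit constant independent of the sampling time (Theorem 1);
2. a derivation of the bounds with the exact constants of [1], under an explicit and always attainable condition on their two free parameters (Corollary 1); and
3. an example showing that some such condition is necessary (Proposition 1).

The closest precedent for the change of variables is due to Ortega and Panteley [5, Proposition 1]. For a time-invariant plant, they add a linear function of the plant state to the input and thereby exhibit the $\mathcal L_1$ controller as a perturbed PI controller. We apply the same device to the prediction error and allow the new variable to jump at switches. The other ingredients are known and are proved here in full. Lemma 1 is a variant of the usual dwell-time estimate [6, 7]. Lemma 2 and its proof are essentially [1, Lemma 1], and a first-exit-time argument also appears in [1].

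Section II outlines the argument, and Section III contains the complete proof. Sections IV and V compare the result with the original statement and are not needed for Theorem 1.

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $\mathbb I$ is an identity matrix, and $\operatorname{col}(\cdot)$ stacks its arguments vertically. For $B$ of full column rank, $B^\dagger=(B^\top B)^{-1}B^\top$. Equation numbers in [1] refer to its arXiv version.

## II. Overview of the argument

**Tracking:** While the prediction error is small, the adaptive loop stays close to the reference system. This step uses the change of variables.

**Prediction:** While the loop stays close to the reference system, the uncertainty acting on it is bounded. The adaptive law erases the old prediction error in one sampling period, so the prediction error stays strictly below its threshold.

**Closing the loop:** These two statements leave no first time at which the threshold can be reached.

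## III. $\mathcal L_1$ adaptive control under dwell-time switching

### A. Problem formulation

The plant is

$$
\dot x=A_\sigma x+B_\sigma\big(\omega_\sigma u+\theta_\sigma^\top(t)x+d_\sigma(t)\big),\qquad x(0)=x_0, \tag{1}
$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The switching signal $\sigma:[0,\infty)\to\mathcal I$ is constant on the intervals $[t_l,t_{l+1})$, where $0=t_0<t_1<\cdots$. If there are finitely many switches, the last interval is unbounded. A command $r$ and feedforward gains $k_i$ are given, with $k_\sigma r$ bounded and measurable.

**Assumption 1.** The quantities $A_i,B_i,\omega_i,\theta_i(t),d_i(t)$ lie in compact sets $\mathcal A,\mathcal B,\Omega,\Theta,\Delta$, respectively, and $\theta_i,d_i$ are measurable. Each $A_i$ is Hurwitz, and every matrix in $\mathcal B$ has full column rank.

Let $D_\omega$, $D_\theta$ and $D_d$ be upper bounds for $\|\omega-\mathbb I\|$, $\|\theta\|$ and $\|d\|$ on these sets. In terms of the lumped uncertainty

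$$
\eta\triangleq(\omega_\sigma-\mathbb I)u+\theta_\sigma^\top x+d_\sigma, \tag{2}
$$

the plant reads $\dot x=A_\sigma x+B_\sigma(u+\eta)$.

### B. Control architecture

The controller is that of [1]. Let $T_s>0$ be the sampling time, and let the columns of $B_i^\perp$ form a basis of $\ker B_i^\top$.

**State predictor:** Between switches,

$$
\dot{\hat x}=A_\sigma\hat x+B_\sigma(u+\hat\eta_1)+B_\sigma^\perp\hat\eta_2. \tag{3}
$$

The state $\hat x$ may be reset at any $t_l$ and is taken to be right-continuous. The prediction error is $\tilde x\triangleq\hat x-x$.

**Adaptive law:** For $t\in[jT_s,(j+1)T_s)$, the estimates are determined by

$$
B_\sigma\hat\eta_1(t)+B_\sigma^\perp\hat\eta_2(t)=\Lambda_\sigma\tilde x(jT_s),\qquad 
\Lambda_i\triangleq A_i\big(e^{-A_iT_s}-\mathbb I\big)^{-1}. \tag{4}
$$

**Control law:** The input is $u(s)=-s^{-1}D_0(s)v(s)$, where $v\triangleq u+\hat\eta_1-k_\sigma r$. With a minimal realization $(A_f,B_f,C_f,D_f)$ of $D_0(s)$ and zero initial states, this means

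$$
\dot x_f=A_fx_f+B_fv,\qquad \dot x_I=C_fx_f+D_fv,\qquad u=-x_I. \tag{5}
$$

**Assumption 2.** Every $t_l$ is an integer multiple of $T_s$.

On each sampling period, the closed loop is a linear differential equation with bounded coefficients. Its solution therefore exists for all $t\ge0$, and $\bar x\triangleq\operatorname{col}(x,x_f,x_I)$ is continuous. Differential equations are understood to hold almost everywhere.

### C. Stability and performance analysis

The reference system consists of (1) and (5) with $\hat\eta_1$ replaced by the true uncertainty (2), evaluated along the reference trajectory. Its signals carry the subscript "ref". Since

$$
v=\big(\omega_\sigma u+\theta_\sigma^\top x+d_\sigma-k_\sigma r\big)+(\hat\eta_1-\eta),
$$

the two systems are

$$
\dot{\bar x}_{\rm ref}=\bar A_\sigma\bar x_{\rm ref}+h,\qquad 
\dot{\bar x}=\bar A_\sigma\bar x+h+N(\hat\eta_1-\eta). \tag{6}
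$$

Both start at $\operatorname{col}(x_0,0,0)$, and

$$
\bar A_i\triangleq\begin{bmatrix}A_i+B_i\theta_i^\top&0&-B_i\omega_i\\ B_f\theta_i^\top&A_f&-B_f\omega_i\\ D_f\theta_i^\top&C_f&-D_f\omega_i\end{bmatrix},\quad 
N\triangleq\begin{bmatrix}0\\B_f\\D_f\end{bmatrix},\quad 
h\triangleq\begin{bmatrix}B_\sigma\\B_f\\D_f\end{bmatrix}d_\sigma-Nk_\sigma r. \tag{7}
$$

#### 1. Stability of the reference system

**Assumption 3.** There are constants $\lambda>0$, $\mu\ge1$ and symmetric matrices $\bar P_i=\bar P_i(\omega_i)$ such that, for all $i,j\in\mathcal I$ and all values $\theta_i\in\Theta$,

$$
\bar P_i\ge\mathbb I,\qquad \bar A_i^\top\bar P_i+\bar P_i\bar A_i\le-\lambda\bar P_i,\qquad \bar P_i\le\mu\bar P_j. \tag{8}
$$

In addition, $t_{l+1}-t_l\ge\tau_d$ for all $l$, where $\tau_d>\ln(\mu)/\lambda$.

For a vector or matrix $X$, write $|X|_i\triangleq\|\bar P_i^{1/2}X\|$. Define

$$
q\triangleq\sqrt\mu\,e^{-\lambda\tau_d/2}<1,\qquad \Gamma\triangleq2\Big(1+\frac{\sqrt\mu}{1-q}\Big).
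$$

The next lemma bounds both the reference system and the tracking error. The offset $p$ in it may jump at the switches.

**Lemma 1.** *Let Assumption 3 hold, and let $\xi$ be continuous on $[0,\tau)$, where $\tau\le\infty$. Suppose that on each interval $[t_l,t_{l+1})\cap[0,\tau)$ the signal $z=\xi+p$ solves $\dot z=\bar A_\sigma z+f$, where $|p|_\sigma\le\bar p$ and $|f|_\sigma\le\bar f$. Then*

$$
\|\xi(t)\|\le|\xi(0)|_{\sigma(0)}+\Gamma\big(\bar p+\bar f/\lambda\big),\qquad 0\le t<\tau.
$$

*Proof.* Let $i=\sigma(t_l)$. By (8), every solution of $\dot y=\bar A_iy$ satisfies $|y(t)|_i\le e^{-\lambda(t-s)/2}|y(s)|_i$ for $t\ge s$. On the $l$th interval, variation of constants therefore gives $|z(t)|_i\le e^{-\lambda(t-t_l)/2}|z(t_l)|_i+2\bar f/\lambda$. Replacing $z$ by $\xi$ costs at most $\bar p$ at each end, so

$$
|\xi(t)|_i\le e^{-\lambda(t-t_l)/2}w_l+b,\qquad 
w_l\triangleq|\xi(t_l)|_{\sigma(t_l)},\qquad b\triangleq2\bar p+2\bar f/\lambda. \tag{9}
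$$

If $t_{l+1}<\tau$, let $t\uparrow t_{l+1}$. Since $\xi$ is continuous and the change of norm costs at most a factor $\sqrt\mu$, we obtain

$$
w_{l+1}\le qw_l+\sqrt\mu\,b.
$$

Hence $w_l\le w_0+\sqrt\mu\,b/(1-q)$. Substituting this in (9) and using $\|\xi\|\le|\xi|_i$ proves the claim. ∎

The matrices $\bar P_i$ are uniformly bounded by the last inequality in (8), and $h$ is bounded. Lemma 1 with $\xi=\bar x_{\rm ref}$, $p=0$ and $f=h$ thus bounds the reference system, uniformly over all switching signals with dwell time $\tau_d$. Fix any constants $\rho_r,\rho_{ur}$ such that

$$
\|x_{\rm ref}(t)\|\le\rho_r,\qquad\|u_{\rm ref}(t)\|\le\rho_{ur},\qquad t\ge0.
$$

#### 2. Transient and steady-state performance

Let $K_i\triangleq NB_i^\dagger$ and

$$
c\triangleq\Gamma\Big(\sup_i|K_i|_i+\frac1\lambda\sup_{i,\;\theta_i\in\Theta}\big|K_iA_i-\bar A_iK_i\big|_i\Big). \tag{10}
$$

This constant is finite and does not depend on $T_s$. Choose any $\delta_0>0$ and any $\delta_1,\delta_2\ge c\,\delta_0$, and set

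$$
\rho\triangleq\rho_r+\delta_1,\qquad\rho_u\triangleq\rho_{ur}+\delta_2,\qquad D_\eta\triangleq D_\omega\rho_u+D_\theta\rho+D_d.
$$

The sampling condition of [1] is

$$
(\bar\alpha_1+\bar\alpha_2+1)\,\bar\alpha_3D_\eta<\delta_0, \tag{11}
$$

where

$$
\bar\alpha_1\triangleq\sup_{i,\;0\le s\le T_s}\|e^{A_is}\|,\quad 
\bar\alpha_2\triangleq\sup_i\int_0^{T_s}\|e^{A_is}\Lambda_i\|\,ds,\quad 
\bar\alpha_3\triangleq\sup_i\int_0^{T_s}\|e^{A_is}B_i\|\,ds.
$$

Because $\Lambda_i=-\big(\int_0^{T_s}e^{-A_is}ds\big)^{-1}$, we have $\bar\alpha_1,\bar\alpha_2\to1$ and $\bar\alpha_3=O(T_s)$ as $T_s\to0$. Thus (11) holds for all sufficiently small $T_s$.

**Assumption 4.** At $t_0=0$, and at every $t_l$ where the predictor is reset, $\|\tilde x(t_l)\|\le\bar\alpha_3D_\eta$.

Subtracting (1) from (3) shows that, between switches,

$$
\dot{\tilde x}=A_\sigma\tilde x+B_\sigma(\hat\eta_1-\eta)+B_\sigma^\perp\hat\eta_2. \tag{12}
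$$

**Lemma 2.** *Let Assumptions 1, 2 and 4 and condition (11) hold, and let $0\le\tau<\infty$. If $\|\eta\|\le D_\eta$ on $[0,\tau)$, then $\|\tilde x(\tau)\|<\delta_0$.*

*Proof.* For $0\le s<T_s$ and $i=\sigma(jT_s)$, equations (4) and (12) give

$$
\tilde x(jT_s+s)=\Big(e^{A_is}+\int_0^se^{A_i\zeta}\Lambda_i\,d\zeta\Big)\tilde x(jT_s)-\int_0^se^{A_i(s-\zeta)}B_i\,\eta(jT_s+\zeta)\,d\zeta. \tag{13}
$$

As $s\uparrow T_s$, the matrix in parentheses tends to $e^{A_iT_s}+(e^{A_iT_s}-\mathbb I)(e^{-A_iT_s}-\mathbb I)^{-1}=0$. Hence $\|\tilde x\|\le\bar\alpha_3D_\eta$ at every sampling instant in $(0,\tau]$ without a reset. Assumption 4 gives the same bound at time zero and at resets. Writing $\tau=jT_s+s$ in (13) now yields $\|\tilde x(\tau)\|\le(\bar\alpha_1+\bar\alpha_2+1)\bar\alpha_3D_\eta<\delta_0$. ∎

**Theorem 1.** *Let Assumptions 1–4 hold, let $\delta_1,\delta_2\ge c\,\delta_0$, and let $T_s$ satisfy (11). Then the plant (1) with the controller (3)–(5) satisfies, for all $t\ge0$,*

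$$
\begin{gathered}
\|\tilde x(t)\|<\delta_0,\qquad\|x(t)\|\le\rho,\qquad\|u(t)\|\le\rho_u,\\
\|x_{\rm ref}(t)-x(t)\|\le\delta_1,\qquad\|u_{\rm ref}(t)-u(t)\|\le\delta_2.
\end{gathered} \tag{14}
$$

*Proof.* The error $\bar e\triangleq\bar x_{\rm ref}-\bar x$ is continuous and vanishes at $t=0$. Since $K_iB_i=N$ and $K_iB_i^\perp=0$, equations (6) and (12) give, between switches,

$$
\dot{\bar e}=\bar A_\sigma\bar e-N(\hat\eta_1-\eta),\qquad 
K_\sigma\dot{\tilde x}=K_\sigma A_\sigma\tilde x+N(\hat\eta_1-\eta).
$$

The estimation error cancels in the sum. Thus $z\triangleq\bar e+K_\sigma\tilde x$ solves

$$
\dot z=\bar A_\sigma z+(K_\sigma A_\sigma-\bar A_\sigma K_\sigma)\tilde x. \tag{15}
$$

Let $\tau\triangleq\inf\{t\ge0:\|\tilde x(t)\|\ge\delta_0\}$, with $\inf\emptyset=\infty$. Apply Lemma 1 to (15), with $\xi=\bar e$ and $p=K_\sigma\tilde x$. It gives $\|\bar e\|\le c\,\delta_0$ on $[0,\tau)$. Up to sign, $x_{\rm ref}-x$ and $u_{\rm ref}-u$ are blocks of $\bar e$. Hence all five bounds in (14) hold on $[0,\tau)$, and (2) gives $\|\eta\|\le D_\eta$ there.

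If $\tau$ were finite, Lemma 2 would give $\|\tilde x(\tau)\|<\delta_0$, whereas right-continuity of $\tilde x$ gives $\|\tilde x(\tau)\|\ge\delta_0$. Therefore $\tau=\infty$. ∎

*Remark 1.* The extension to average dwell time mentioned in [1, Remark 1] follows in the same way. Suppose only that $t_l-t_j\ge(l-j-N_0)\tau_d$ for all $l\ge j$ and some $N_0\ge0$. Iterating (9) produces the factors $\mu^{(l-j)/2}e^{-\lambda(t_l-t_j)/2}\le e^{\lambda N_0\tau_d/2}q^{\,l-j}$. Lemma 1 therefore holds with its right side multiplied by $e^{\lambda N_0\tau_d/2}$, and Theorem 1 holds with $c$ multiplied by the same factor.

## IV. Recovery of the original statement

### A. Hypotheses

For $\mu=1$, the formula for $\delta_1$ in [1] divides by zero and gives no finite bound, so let $\mu>1$. The dwell-time condition of [1] is

$$
\tau_d\ge\frac{\ln\mu}{(1-a^\star)\lambda},\qquad a^\star\in(0,1), \tag{16}
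$$

which implies $\tau_d>\ln(\mu)/\lambda$. The remaining parts of our Assumptions 1–4 follow directly from Assumptions 1–5 of [1], subject to three corrections. None of them can be omitted.

**Signs:** In [1, Eq. (11)], the blocks $B_f\omega_i$ and $D_f\omega_i$ of $\bar A_i$ carry plus signs. The control law forces the minus signs in (7). For example, take $A=-1$, $B=\omega=1$, $\theta=0$, $r=0$ and $D_0=-1$. The printed matrix is Hurwitz, although the reference input obeys the unstable equation $\dot u_{\rm ref}=u_{\rm ref}+d$.

**Input gain:** In [1], $D_\omega$ is the maximum of $|\operatorname{tr}(\omega-\mathbb I)|$. This bounds $\|\omega-\mathbb I\|$ for $m=1$, but not in general. Take $\Omega=\{\operatorname{diag}(1+s,1-s):|s|\le1/2\}$ with $\Theta$ and $\Delta$ both $\{0\}$. The trace version of (11) then holds for every $\delta_0>0$. This would force $\tilde x\equiv0$, and hence $(\omega-\mathbb I)u\equiv0$ for every command, which is false.

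**Comparison of Lyapunov matrices:** We read $\bar P_i\le\mu\bar P_j$ as comparing $\bar P_i(\omega_i)$ with $\bar P_j(\omega_j)$, which is how the proof in [1] uses it. A comparison at equal values of $\omega$ alone would put no restriction on switching between modes that differ only in $\omega$. Such switching can be destabilizing. With $\theta=0$ and $D_0=1/(s+\varepsilon)$, the unforced reference input obeys $\ddot u+\varepsilon\dot u+\omega_\sigma u=0$. Hold $\omega=1$ for time $\pi/2$ and $\omega=4$ for time $\pi/4$, periodically. At $\varepsilon=0$ the period map is $\operatorname{diag}(-1/2,-2)$, so the system is unstable for small $\varepsilon>0$, although each frozen system is stable.

### B. Constants

The constants of [1, Eq. (30)] depend on two parameters, $a\in(0,a^\star)$ and $\nu>0$:

$$
\delta_1^{\circ}=\delta_0\sqrt{\frac{\beta(a)\,g\,(1+\kappa_\gamma^2)}{(1-a)\lambda}},\qquad 
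\delta_2^{\circ}=\sup_i\big\|\begin{bmatrix}\bar C&\bar L_i/\sqrt\nu\end{bmatrix}\big\|\,\delta_1^{\circ}+\kappa_\gamma\delta_0. \tag{17}
$$

Here $\bar C=[\,0\;\;0\;\;{-\mathbb I}\,]$, $\bar L_i=[\,C_f\;\;D_f\omega_i\,]$, $\kappa_\gamma=\sup_i\|D_fB_i^\dagger\|$, and

$$
\beta(a)=1+\frac{\mu}{1-\mu^{(a-a^\star)/(1-a^\star)}},\qquad g=\sup_i\|Y_i^\top M_i^{-1}Y_i\|,
$$

$$
M_i=\begin{bmatrix}\lambda a\bar P_i&-\bar P_i\bar H_i\\-\bar H_i^\top\bar P_i&\nu\lambda aQ_i\end{bmatrix},\qquad 
Y_i=\begin{bmatrix}\bar P_i\bar J_i&\bar P_i\bar{\bar B}_i\\\nu Q_i\bar G_i&0\end{bmatrix}.
$$

The matrix $Q_i\ge\mathbb I$ is the Schur complement of the leading $n\times n$ block of $\bar P_i$, and $\bar G_i=-\operatorname{col}(B_f,D_f)B_i^\dagger A_i$. The matrices $\bar H_i,\bar J_i,\bar{\bar B}_i$ are bounded and depend only on the plant and filter matrices. Their entries will not matter.

Call $(a,\nu)$ *admissible* if $M_i>0$ for all $i$. This is equivalent to [1, Eq. (29)]. It holds for all large $\nu$ and is preserved when $a$ or $\nu$ increases.

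**Corollary 1.** *Let Assumptions 1–3 and (16) hold with $\mu>1$. Then $G\triangleq\sup_i\|\bar G_i\|$ is positive. Let $(a,\nu)$ be an admissible pair with*

$$
\nu\,\beta(a)\ge\Big(\frac{\lambda c}{2G}\Big)^2, \tag{18}
$$

*and set $\delta_1=\delta_1^\circ$, $\delta_2=\delta_2^\circ$. If Assumption 4 and (11) hold, then so do all the bounds (14). Any admissible pair can be made to satisfy (18), either by increasing $\nu$ or by moving $a$ toward $a^\star$.*

*Proof.* If $B_f$ and $D_f$ both vanished, then $D_0=0$, its minimal realization would have no states, and the last block row of $\bar A_i$ would vanish. This contradicts (8). Since $B_i^\dagger A_i$ is onto, it follows that $\bar G_i\ne0$.

For $y=\operatorname{col}(y_1,y_2)$, we have $y^\top M_i^{-1}y=\max_w(2w^\top y-w^\top M_iw)$. Restricting the first block of $w$ to zero gives

$$
y^\top M_i^{-1}y\ge y_2^\top(\nu\lambda aQ_i)^{-1}y_2.
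$$

Take $y=Y_i\operatorname{col}(\phi,0)$ for unit vectors $\phi$, and use $Q_i\ge\mathbb I$. This yields $g\ge\nu G^2/(\lambda a)$. Since $\|\bar C\|=1$ and $a(1-a)\le1/4$,

$$
\delta_2^\circ\ge\delta_1^\circ\ge\frac{2G}{\lambda}\sqrt{\nu\beta(a)}\;\delta_0\ge c\,\delta_0,
$$

and Theorem 1 applies. The last assertion holds because $\nu\beta(a)\to\infty$ as $\nu\to\infty$ or $a\uparrow a^\star$. ∎

Thus [1, Theorem 1], with the corrected hypotheses, holds with its own constants for a suitable admissible pair. We do not claim it for every admissible pair, because that statement is false.

## V. A scalar example

**Proposition 1.** *There is a family of scalar systems, indexed by $T_s>0$, that satisfies the corrected hypotheses of [1, Theorem 1] with a fixed admissible pair $(a,\nu)$ and no predictor resets, and for which*

$$
\delta_2^\circ=O\big(\sqrt{T_s}\big)\ \text{ as }T_s\to0,\qquad 
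\sup_{t\ge0}|u_{\rm ref}(t)-u(t)|\ge\tfrac54e^{-T_s}-1.
$$

*In particular, the bound $|u_{\rm ref}-u|\le\delta_2^\circ$ fails for small $T_s$.*

*Proof.* Take two modes that alternate at every sampling instant, with

$$
A_1=A_2=-1,\quad B_1=1,\quad B_2=2,\quad D_0=1,\quad d\equiv1,\quad r\equiv0,\quad x_0=\hat x(0)=0.
$$

Let $\mathcal B=[1,2]$, $\Omega=\{1\}$, $\Theta=\{0\}$ and $\Delta=[0,1]$. With $\bar P_i=\operatorname{diag}(1,4)$ and $\lambda=1$,

$$
\bar A_i=\begin{bmatrix}-1&-B_i\\0&-1\end{bmatrix},\qquad 
\bar A_i^\top\bar P_i+\bar P_i\bar A_i+\bar P_i=-\begin{bmatrix}1&B_i\\B_i&4\end{bmatrix}\le0.
$$

Hence (8) and (16) hold with $\mu=e^{T_s/2}$, $a^\star=1/2$ and $\tau_d=T_s$. The Lyapunov condition that [1] imposes on the $A_i$ themselves holds with $P_i=1$. Moreover,

$$
D_\eta=1,\qquad\bar\alpha_1=1,\qquad\bar\alpha_2=e^{-T_s},\qquad\bar\alpha_3=2(1-e^{-T_s}),
$$

so (11) holds with $\delta_0=6T_s$.

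Fix $a=1/4$ and any admissible $\nu$. The matrices $M_i$ and $Y_i$ do not depend on $T_s$, while $\beta(a)=1+e^{T_s/2}/(1-e^{-T_s/4})=O(1/T_s)$. By (17), both $\delta_1^\circ$ and $\delta_2^\circ$ are $O(\sqrt{T_s})$.

Let $b_j$ be the value of $B_\sigma$ on $[jT_s,(j+1)T_s)$. Since $\eta\equiv1$, equation (13) gives $\tilde x(jT_s)=-(1-e^{-T_s})b_{j-1}$ for $j\ge1$. In particular, $|\tilde x|\le\bar\alpha_3D_\eta$ at every switch. By (4), $\hat\eta_1=e^{-T_s}b_{j-1}/b_j$ on the $j$th period, so its long-time mean is $\tfrac54e^{-T_s}$.

The input error $e_u=u_{\rm ref}-u$ solves $\dot e_u=-e_u+\hat\eta_1-1$ and is bounded. Averaging this equation shows that the long-time mean of $e_u$ is $\tfrac54e^{-T_s}-1$. ∎

*Remark 2.* Each switch in this example leaves a boundary term of order $\delta_0$, and these terms accumulate. The error equation [1, Eq. (27)] retains only the most recent one, whereas Lemma 1 sums them all. Any valid coefficient of $\delta_0$ in the input bound must here be at least of order $1/\tau_d$. Since $q=e^{-\tau_d/4}$, the constant (10) has exactly this order.

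## VI. Conclusions

Under the corrected hypotheses of [1], the performance bounds for switched $\mathcal L_1$ adaptive control follow from the substitution $z=\bar e+NB_\sigma^\dagger\tilde x$, a scalar dwell-time recursion, and the one-step estimate for the predictor. The only Lyapunov matrices used are those already assumed for the reference system. The original constants are valid when their free parameters satisfy (18), and they can fail when the parameters are merely admissible.
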